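# POSITIVE-DEFINITE MEMORYLESS SYMMETRIC RANK ONE METHODS WITHOUT CONVEXITY: STABLE FAILURE OF WOLFE STEPS AND A CONVERGENT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimally scaled memoryless symmetric rank one (SR1) method of Leong and Hassan is known to converge on uniformly convex functions. This paper studies it without convexity. First, we construct a smooth coercive function of two variables on which the method fails from an open set of starting points. Every unit step satisfies the strong Wolfe conditions with the usual constants, yet the gradients stay away from zero. The failure persists under small componentwise relative errors in all steps. A second such function defeats the BFGS method and the limited memory BFGS method with every memory $m\ge2$. Next, we give a finite monotone line search under which the memoryless SR1 method, allowed to use either of its two optimal scalings, finds a gradient of norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations. This holds for every function that is bounded below and has a Lipschitz gradient. No update is skipped and the secant equation always holds.

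**Key words:** *nonconvex optimization, symmetric rank one method, memoryless method, optimal scaling, line search*

**Mathematics Subject Classification:** *65K10, 90C26, 90C53*

---

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n,\tag{1.1}$$

where $f$ is continuously differentiable but need not be convex. A quasi-Newton method generates

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-H_kg_k,\qquad H_0=I,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the matrices satisfy the secant equation $H_{k+1}y_k=s_k$. Standard codes try $\lambda_k=1$ first and accept it if the strong Wolfe conditions hold:

$$f(x_{k+1})\le f(x_k)+\beta_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-\beta_2g_k^Ts_k.\tag{1.3}$$

The usual constants are $\beta_1=10^{-4}$ and $\beta_2=0.9$.

For very large $n$, Leong and Hassan [6] proposed to obtain $H_{k+1}$ by one SR1 update of a multiple of the identity. The multiple is one of two scalings that are optimal for the $\sigma$-measure of Wolkowicz [15]; see also Osborne and Sun [12]. Their convergence theorem concerns uniformly convex functions, whereas many of their test problems are nonconvex. It is natural to ask whether the method can be trusted on such problems.

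Isolated failures of related methods are known. Powell [13] constructed nonconvergent conjugate gradient sequences that approach a line on which $f$ is constant, and Dai [2] adapted the idea to BFGS. Further BFGS examples are due to Mascarenhas [10, 11] and Dai [3], and Diao [4] has treated arbitrary strong Wolfe constants. These constructions prescribe a particular trajectory. To our knowledge, none has been shown to attract its neighbours, so they leave open whether failure is confined to exceptional starting points.

Our first result, Theorem 3.4, shows that it is not. On suitable smooth coercive functions of two variables, the memoryless SR1 method, the limited memory BFGS (L-BFGS) method of Liu and Nocedal [9], and BFGS all fail from open sets of starting points, with unit steps satisfying (1.3). We borrow Powell's flat line and add a feedback mechanism that makes the failure stable.

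The established remedy for nonconvexity is to alter or skip updates, as in Li and Fukushima [8]. For the Polak–Ribière method, Grippo and Lucidi [5] changed only the line search, by testing the next direction before accepting a step. Their argument uses short steps. It does not carry over, since a short step need not give $s_k^Ty_k>0$ or bring $H_{k+1}$ near a multiple of $I$.

Our second result, Theorem 4.3, supplies such a line search for memoryless SR1 with both optimal scalings available. For functions that are bounded below and have a Lipschitz gradient, its iteration bound has the same order as that of steepest descent.

Section 2 collects properties of the two optimal matrices. Section 3 constructs the stable failures, and Section 4 presents the line search and proves convergence.

## 2 The Two Optimal Scalings under the σ Measure

Let $S=s^Ty>0$, and let $\theta$ be the angle between $s$ and $y$. Define

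$$\gamma^\pm=\frac{s^Ts}{S}(1\pm\sin\theta),\qquad H^\pm=\gamma^\pm I+\frac{(s-\gamma^\pm y)(s-\gamma^\pm y)^T}{y^T(s-\gamma^\pm y)},\tag{2.1}$$

where the last term is omitted if $\theta=0$. The algorithm of [6] uses $H^-$. Exchanging $s$ and $y$ and inverting gives $H^+$. The following spectral description goes back to [15].

**Lemma 2.1.** *Let $\theta>0$, and let $\nu$ be a unit vector in $\operatorname{span}\{s,y\}$ orthogonal to $y$. On this plane both $H^+$ and $H^-$ equal*

$$K=(ss^T+\|s\|^2\nu\nu^T)/S.\tag{2.2}$$

*The eigenvalues of $K$ there are $\gamma^\pm$, and $r=s-\gamma^-y$ is an eigenvector for $\gamma^+$. On the orthogonal complement, $H^\pm=\gamma^\pm I$.*

*Proof.* On the plane, $K$ has trace $2\|s\|^2/S=\gamma^++\gamma^-$ and determinant $\|s\|^2/\|y\|^2=\gamma^+\gamma^-$. Hence $K-\gamma^\pm I$ is symmetric of rank one there. It maps $y$ to $s-\gamma^\pm y\ne0$, so it equals the last term of (2.1). □

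In particular, $H^\pm$ are positive definite and depend continuously on $(s,y)$, also at $\theta=0$. For $g\neq0$ put

$$P^\pm=\frac{g^TH^\pm g}{\|H^\pm g\|},\qquad z=\frac{y^Tg}{\|y\|},\qquad \Omega=-\frac{r^Tg}{\|s\|}=-\frac{s^Tg}{\|s\|}+\frac{z\cos\theta}{1+\sin\theta}.\tag{2.3}$$

If $g$ is the gradient, $P^\pm$ is the rate of descent per unit length along $-H^\pm g$.

**Lemma 2.2.** *The following hold:*

*(a) $P^\pm\ge\|g\|\cos\theta$;*

*(b) $P^\pm\ge|\Omega|$;*

*(c) if $\Omega=0$, then $P^-=\|g\|$;*

*(d) $2(P^+)^2\ge\|g\|^2-z^2$.*

*Proof.* The case $\theta=0$ is trivial. Part (a) is the Kantorovich inequality, since $2\sqrt{\gamma^+\gamma^-}/(\gamma^++\gamma^-)=\cos\theta$. Part (c) follows from (2.1).

Next, $\|H^\pm g\|^2\le\gamma^+g^TH^\pm g$ gives

$$(P^\pm)^2\ge g^TH^\pm g/\gamma^+.$$

The right side is at least $(r^Tg)^2/\|r\|^2$, and $\|r\|\le\|s\|$ because $\gamma^-\le S/\|y\|^2$. This proves (b). Finally, Lemma 2.1 gives $g^TH^+g\ge(\|s\|^2/S)(\|g\|^2-z^2)$, while $\gamma^+\le2\|s\|^2/S$. This proves (d). □

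## 3 Nonconvergence Results

In this section $n=2$. We consider two groups of methods.

- **Group I:** the memoryless SR1 method with $H^-$ or $H^+$, and L-BFGS with memory $m=1$.
- **Group II:** L-BFGS with any memory $m\ge2$, and BFGS.

As usual, L-BFGS builds $H_{k+1}$ from $(s_k^Ty_k/y_k^Ty_k)I$. BFGS is scaled in this way once, before its first update [14].

Write $a^\perp=(a_2,-a_1)$, $a\wedge b=a_1b_2-a_2b_1$, and

$$S_k=s_k^Ty_k,\quad E_k=-g_k^Ts_k,\quad R_k=-g_{k+1}^Ts_k/S_k,\quad D_k=\det H_{k+1}.$$

Thus $E_k=(1+R_k)S_k$. In the plane, symmetry and the secant equation force

$$H_{k+1}=\big(s_ks_k^T+D_k\,y_k^\perp y_k^{\perp T}\big)/S_k.\tag{3.1}$$

Since $I-y_ks_k^T/S_k=s_k^\perp y_k^{\perp T}/S_k$, the BFGS update of a matrix $\tilde H$ has $D_k=s_k^{\perp T}\tilde Hs_k^\perp/S_k$. Hence every method of Group I has $D_k=\|s_k\|^2/\|y_k\|^2$. If $\tilde H$ satisfies the preceding secant equation, as in Group II, then

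$$D_k=\frac{(s_{k-1}\wedge s_k)^2}{S_{k-1}S_k}+\frac{(y_{k-1}^Ts_k)^2}{S_{k-1}S_k}\det\tilde H.\tag{3.2}$$

Let $x=(t,w)$ and $f(x)=w\phi(t)$, so that $\nabla f=(w\phi'(t),\phi(t))$. Write

$$s_k=(\alpha_k,\omega_k),\quad \phi_k=\phi(t_k),\quad Y_k=\phi_{k+1}-\phi_k,\quad q_k=\phi_{k+1}/Y_k,\quad b_k=\alpha_{k+1}/\alpha_k.$$

We first study two model iterations. They take unit steps with (3.1), where

$$\text{Model I: }D_k=\frac{\alpha_k^2}{Y_k^2},\qquad\text{Model II: }D_k=\frac{(s_{k-1}\wedge s_k)^2}{S_{k-1}S_k}.$$

Since $y_k^\perp=(Y_k/\alpha_k)(\alpha_k,\ \omega_k-S_k/Y_k)$, the equation $s_{k+1}=-H_{k+1}g_{k+1}$ reads

$$b_k=R_k+\frac{D_kY_k^2}{\alpha_k^2}(R_k+q_k),\qquad \omega_{k+1}=b_k\omega_k-(b_k-R_k)\frac{S_k}{Y_k}.\tag{3.3}$$

Both models are invariant under separate rescalings of $t$, $w$ and $\phi$.

**Lemma 3.1.** *Let nonzero numbers $\alpha_k,\phi_k$ with $Y_k\ne0$ be given. For Model I, put $R_k=(b_k-q_k)/2$ and assume $R_k>-1$. For Model II, put $R_k=0$ and assume*

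$$2\alpha_k\alpha_{k+1}=Y_k\phi_{k+1}.\tag{3.4}$$

*Let $E_k>0$ and $w_k\neq0$, with $\omega_k=w_{k+1}-w_k$, satisfy*

$$E_{k+1}=\frac{b_kR_k+(b_k-R_k)q_k}{1+R_k}E_k,\qquad \omega_{k+1}=b_k\omega_k-\frac{(b_k-R_k)E_k}{(1+R_k)Y_k}.\tag{3.5}$$

*Suppose that $t_{k+1}-t_k=\alpha_k$ and*

$$\phi(t_k)=\phi_k,\qquad\phi'(t_k)=-\frac{E_k+\phi_k\omega_k}{\alpha_kw_k}.\tag{3.6}$$

*Then $(t_k,w_k)$ is a trajectory of the model, and $E_k,R_k$ have their earlier meanings.*

*Proof.* By (3.6), $g_k^Ts_k=-E_k$. Put $\hat S=E_k/(1+R_k)$. Then

$$s_{k+1}=b_ks_k-\big(0,\ (b_k-R_k)\hat S/Y_k\big).$$

Taking the inner product with $g_{k+1}$ and using (3.5) gives $g_{k+1}^Ts_k=-R_k\hat S$. Hence $S_k=\hat S$, and the second equation of (3.3) holds.

In Model I the first equation is $b_k=2R_k+q_k$, which holds by definition. In Model II we have $s_{k-1}\wedge s_k=-\alpha_kS_{k-1}/Y_{k-1}$ and $S_k=b_{k-1}q_{k-1}S_{k-1}$. Thus $D_k=1/2$ by (3.4), and the first equation of (3.3) reduces to (3.4). □

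The simplest example is the *straight trajectory*

$$t_k=k,\quad w_k=(-\tfrac12)^k,\quad \phi_k=(-1)^k,\quad\phi'(t_k)=-\ell\phi_k,\quad E_k=(\ell+\tfrac32)2^{-k}.\tag{3.7}$$

Here $\ell=6$, $R_k=1/4$ in Model I, and $\ell=3$, $R_k=0$ in Model II.

Mark a reference trajectory by bars. The numbers

$$\kappa_k=\bar\alpha_k^2\,\phi''(\bar t_k)/\bar\phi_k$$

do not affect it, so they are at our disposal. We call them *gains*. For a nearby sequence put $a_k=(t_k-\bar t_k)/\bar\alpha_k$, $v_k=\log(w_k/\bar w_k)$, and

$$X_k=(a_{k-1},\ a_k,\ a_{k+1},\ v_k-v_{k-1},\ v_{k+1}-v_k).$$

Each model gives a smooth map $X_k\mapsto X_{k+1}$ near $0$, which fixes $0$. Let $J_k$ be its Jacobian there. The next lemma uses the idea of nullification by time-varying output feedback, as studied by Artstein and Weiss [1].

**Lemma 3.2.** *For each model there are gains $\kappa_0,\dots,\kappa_{n_0-1}$ such that $J_{n_0-1}\cdots J_0=0$ along the straight trajectory, whatever the other gains are.*

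*Proof.* Let $T$ be the forward shift on sequences, and put $Z=1+T/2$, $u_k=\kappa_ka_k$ and $\chi=u-\ell v$. To first order, with sequences evaluated at $k$,

$$s_k=\big(1+(T-1)a,\ -(-\tfrac12)^k(\tfrac32+Zv)\big),\qquad g_k=\big(2^{-k}(\chi-\ell),\ (-1)^k(1-\ell a)\big).$$

For $k\ge0$, the secant equation and $s_{k+1}=-H_{k+1}g_{k+1}$ imply

$$y_k^Ts_{k+1}+s_k^Tg_{k+1}=0,\qquad s_k\wedge s_{k+1}=D_k\,g_k\wedge g_{k+1}.\tag{3.8}$$

The first identity linearizes to $(T-1)\big[\chi-Zv+\frac\ell2(T-\frac52)a\big]=0$. Adding a constant to $v$ is a symmetry that leaves $X_k$ unchanged, so we may assume that the bracket vanishes. Thus

$$u=(\ell+Z)v-\tfrac\ell2(T-\tfrac52)a.\tag{3.9}$$

For the second identity, we have to first order

$$(-2)^ks_k\wedge s_{k+1}=\tfrac94+\tfrac34(T-1)(2T+1)a+Z^2v,$$

$$(-2)^kg_k\wedge g_{k+1}=\tfrac32\ell-Z\chi-\tfrac12\ell^2(2T+1)a.$$

Using (3.9), the first variation of $\log D_k$ is therefore

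$$\mathcal D=\Big(\frac49+\frac2{3\ell}\Big)Z^2v+\Big[\frac{2T^2-T+2}4+\frac\ell3(2T+1)\Big]a.\tag{3.10}$$

In Model I, $D_k=\alpha_k^2/Y_k^2$ gives $\mathcal D=(8T+4)a$.

In Model II, the BFGS update of $H_{k+1}$ would have determinant $D_kE_{k+1}/S_{k+1}=D_k(1+R_{k+1})$. By (3.2), this differs from $D_{k+1}$ only at second order, since $y_k^Ts_{k+1}=0$ on the reference trajectory. Thus $(T-1)\mathcal D=TR$. Expanding $g_{k+1}^Ts_k$ and using (3.9) gives

$$R=-\tfrac29Z^2v+\tfrac1{12}(2T^2+11T-4)a.$$

In both cases (3.10) becomes $Q(T)v=V(T)a$, with

| | $Q$ | $V$ |
|---|---|---|
| Model I | $5(T+2)^2$ | $-9(2T^2-17T-6)$ |
| Model II | $(T+2)^2(8T-6)$ | $-3(4T^3+4T^2+T-18)$ |

The polynomials $Q,V$ are coprime. Choose polynomials with $AQ+BV=1$ and put $\zeta=Aa+Bv$. Then $a=Q\zeta$ and $v=V\zeta$, so (3.9) becomes

$$(U\zeta)_k=\kappa_k(Q\zeta)_k,\qquad U=(\ell+Z)V-\tfrac\ell2(T-\tfrac52)Q.\tag{3.11}$$

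Here $U$ has degree $d=\deg Q+1$, with leading coefficient $-24$ or $-18$. It is coprime to $Q$. Moreover, all $d$ coefficients of $Q$ are nonzero.

Consider any initial vector for the recurrence (3.11), and start with zero gains. If $a_k=0$ for all $k$, then $U\zeta=Q\zeta=0$, so $\zeta=0$. Otherwise we reach an index with $a_k\ne0$. At any such index, the choice of $\kappa_k$ lets us give $\zeta_{k+d}$ an arbitrary value.

Prescribe a large value for $\zeta_{k+d}$, followed by $d$ zeros. Each of $a_{k+1},\dots,a_{k+d}$ contains the large value with a nonzero coefficient, so none vanishes. Hence suitable gains realize the prescription. This solution then remains zero under all later gains.

Apply this procedure in turn to the solutions issuing from a basis of initial vectors. After finitely many steps every solution of (3.11) vanishes, and so does the linearized $X_k$. □

The straight trajectory is unbounded. We now make it turn around.

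**Lemma 3.3.** *For each model there are a smooth $\phi$, an integer $M$, and a trajectory such that:*

*(a) $t_k$ has period $2M$, the values $f(x_k)$ are positive, and $w_{k+M}/w_k$ is a constant in $(0,1)$;*

*(b) both inequalities (1.3) hold strictly with $\beta_1=1/25$ and $\beta_2=3/5$;*

*(c) $J_{k+M}=J_k$ and $\|J_{M-1}\cdots J_0\|\le1/2$.*

*Proof.* Let $N$ be large.

In Model I, take $N$ odd and $M=N+1$. Put $\phi_k=(-2^{1/N})^k$ for $0\le k\le N$. Let $\alpha_0=1$ and $\alpha_N=3$, and let $\alpha_k$ be a free parameter within $1/N$ of $3^{k/N}$ for $0<k<N$.

In Model II, take $N$ even and $M=N+3$. Let $c_0=1$ and $c_{N/2}=4$, and let the intermediate $c_j$ be free parameters within $1/N$ of $16^{j/N}$. For indices up to $N$, put

$$\phi_{2j}=\alpha_{2j}=c_j^2,\qquad\phi_{2j+1}=-c_jc_{j+1},\qquad\alpha_{2j+1}=\tfrac12c_{j+1}(c_j+c_{j+1}).$$

Also put $(\phi_{N+1},\alpha_{N+1})=(-32,48)$ and $(\phi_{N+2},\alpha_{N+2})=(4,\frac32)$.

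In both models extend by $\phi_{k+M}=\phi_k$ and $\alpha_{k+M}=-\alpha_k$. Substitution verifies (3.4) in Model II. As $N\to\infty$, the ratios $(\phi_{k+1}/\phi_k,\ b_k)$ tend to the straight values $(-1,1)$, uniformly for $0\le k<N$.

*Distinct points.* Put $t_0=0$. A coincidence among $t_0,\dots,t_{2M-1}$ means that

$$\alpha_0+\dots+\alpha_{i-1}=\alpha_j+\dots+\alpha_{M-1}\quad\text{for some }0<i\le j<M.$$

This is false if $i=1$ and $j\ge N$. Otherwise it is a nontrivial polynomial equation in the free parameters, because $1,\alpha_1,\dots,\alpha_{N-1}$ are linearly independent polynomials in them. We choose the parameters to avoid these finitely many equations.

*The second coordinates.* Put $W_k=(\phi_k/E_k)(w_k,w_{k+1})$. Equations (3.5) express $W_k$ as an affine function of $W_{k+1}$, with coefficients continuous in the two ratios above. For the straight ratios, the linear part has the double eigenvalue $-1/2$. This map and all nearby ones are therefore contractions in a common norm.

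For large $N$, the composition over $M$ steps is a contraction, so there is a unique $M$-periodic solution $W_k$. As $N\to\infty$, the vector $W_M=W_0$ tends to its straight value. By the same contraction, the whole sequence approaches, uniformly in $0\le k\le M$, the one obtained by starting from that value at $k=M$ and using the straight ratios for $k<N$. Solving (3.5) backwards from $w_{M+1}=-1$, $w_M=2$ gives this limiting sequence, where $j\ge0$:

| Model | $k$ | $\phi_k$ | $w_k$ | $E_k$ |
|---|---|---|---|---|
| I | $N+1$ | $1$ | $2$ | $15$ |
| I | $N-j$ | $-2(-1)^j$ | $-6(-2)^j-1$ | $90\cdot2^j$ |
| II | $N+3$ | $1$ | $2$ | $9$ |
| II | $N+2$ | $4$ | $11$ | $81/2$ |
| II | $N+1$ | $-32$ | $-25$ | $11664$ |
| II | $N-j$ | $16(-1)^j$ | $81(-2)^j+\frac72-12j$ | $5832\cdot2^j$ |

With $f_k=\phi_kw_k$, the quotients $f_k/E_k$ have a positive lower bound. The Armijo ratios $(f_k-f_{k+1})/E_k$ for $N\le k<M$ are $2/15$ in Model I, and $23/243$, $7/108$, $28/27$ in Model II. For $k=N-j$ with $j\ge1$ they are, respectively,

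$$\frac{6+4(-1/2)^j}{90}\qquad\text{and}\qquad\frac{81+(38-48j)(-1/2)^j}{729}.$$

All these numbers are at least $2/45>1/25$. The limiting values of $g_{k+1}^Ts_k/g_k^Ts_k=R_k/(1+R_k)$ are $1/5$ and $-1/2$ in Model I, and $0$ in Model II. Thus (a) and (b) hold for large $N$, once $\phi$ satisfies (3.6).

*Stability.* Repeat the gains of Lemma 3.2 cyclically for $0\le k<M$, and extend them with period $M$. Since $t_0,\dots,t_{2M-1}$ are distinct, some smooth $\phi$ has these gains and satisfies (3.6).

By scale invariance, $J_k$ is a continuous function of the ratios, the vectors $W_i$ and the gains at indices near $k$. Hence there is $j_0$ such that, for all large $N$, each complete block of $n_0$ factors with indices between $2$ and $N-j_0$ has product of norm at most $1/2$. The number of remaining factors, and their norms, are bounded independently of $N$. The number of complete blocks tends to infinity, which proves (c). □

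**Theorem 3.4.** *For each of Groups I and II there are a function $f\in C^\infty(R^2)$, equal to $\|x\|^2$ outside a compact set, a nonempty open set $\mathcal U$, and $\delta>0$ with the following property. Start any method of the group at any $x_0\in\mathcal U$, and take steps*

$$s_k=-(I+\mathcal E_k)H_kg_k,$$

*where the $\mathcal E_k$ are arbitrary diagonal matrices with $\|\mathcal E_k\|\le\delta$. Then all $H_k$ are positive definite, all steps satisfy (1.3) with $\beta_1=1/25$ and $\beta_2=3/5$, and*

$$\inf_k\|g_k\|>0.$$

*Proof.* Let $\bar x_k$ be the trajectory of Lemma 3.3 for the corresponding model, scaled so that $\bar w_0>0$ is small. We give negative indices to the one or two initial iterates and renumber at the end. Constants below are independent of $\bar w_0$ and $m$.

*Entering the trajectory.* In Group I, put $i=0$. In Group II, put $i=-1$ and prefix to $\bar x_0,\bar x_1,\dots$ one point with

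$$\phi_{-1}=-(1+\sqrt2),\qquad\alpha_{-1}=1+1/\sqrt2.$$

These values satisfy (3.4) and $\alpha_{-1}^2/\phi_{-1}^2=1/2$. Define the remaining data by (3.5) and (3.6). This is possible because $\bar t_{-1}<0$ is a new interpolation point. In the normalization of the table, the limiting values are $w_{-1}=-4-3\sqrt2$ and $E_{-1}=9(3+2\sqrt2)$. The Armijo ratio of the added step therefore exceeds $1/3$ for large $N$.

In both groups, let $\hat g$ be the vector with

$$\hat g^T\bar g_i=0,\qquad \hat g^T\bar s_i=\bar g_i^T\bar s_i.$$

Put $\Lambda=\|\bar s_i\|^2/\bar E_i$, $\hat s=-\Lambda\hat g$ and $\hat x=\bar x_i-\hat s$. As $\bar w_0\to0$, we have $\hat g\to0$ and $\hat s\to(\bar\alpha_i,0)$. So $\hat x$ lies to the left of a closed rectangle whose interior contains the closure of $\{\bar x_k:k\ge i\}$.

Choose a smooth $f$ equal to $w\phi(t)$ on this rectangle and to $\|x\|^2/\Lambda$ outside a compact set, with

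$$\nabla f(\hat x)=\hat g,\qquad f(\hat x)=f(\bar x_i)-\hat g^T\hat s.$$

The gradient step $\hat s$ from $\hat x$ satisfies (1.3) strictly. Every method then forms the matrix (2.2), with $\nu$ parallel to $\bar s_i$ and $\|\hat s\|^2/S=\Lambda$. Its next unit step is exactly $\bar s_i$.

In Group II this matrix has determinant tending to $\bar\alpha_{-1}^2/\bar\phi_{-1}^2=1/2$. The next matrix has the same determinant, since $R_{-1}=0$ and the last term of (3.2) vanishes. Consequently, in both groups, $X_1\to0$ as $\bar w_0\to0$.

*Staying near the trajectory.* By Lemma 3.3(c), there are norms $|\cdot|_k$, periodic in $k$, and $\varrho<1$ such that $|J_kX|_{k+1}\le\varrho|X|_k$. Suppose that $|X_j|_j\le\vartheta$ for $1\le j\le k$, where $\vartheta$ is small.

The steps through $s_k$ then satisfy (1.3), and the function values are positive and decreasing. The quantities $\|s_j\|$, $\|y_j\|$ and $S_j/f(x_j)$ lie between positive constants, also for the initial steps. In particular, $|w_k|\le C\bar w_0$, and $S_{j'}\le CS_j$ for $j\le j'\le k$.

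In Group I, $D_k=\|s_k\|^2/\|y_k\|^2$ differs from its model value by $O(\bar w_0^2)$.

In Group II, consider the successive updates that build $H_{k+1}$. The first produces a determinant of the form

$$\frac{S_{j'}}{\|y_{j'}\|^2}\,\frac{\|s_j\|^2}{S_j},\qquad j\le j',$$

which is bounded. In each later update, the first term of (3.2) is at most $1$ and the coefficient of $\det\tilde H$ is at most $1/2$. All intermediate determinants are therefore bounded, independently of the memory. In the last update that coefficient is $O(|X_k|_k^2)$, so $D_k$ differs from its model value by $O(|X_k|_k^2)$.

The error $\mathcal E_{k+1}$ changes $X_{k+1}$ by $O(\delta)$. Hence, in both groups,

$$|X_{k+1}|_{k+1}\le\varrho|X_k|_k+C\big(|X_k|_k^2+\bar w_0^2+\delta\big).$$

Choose first $\vartheta$, then $\bar w_0$, and then $\delta$, so small that the right side is at most $\vartheta$ and the unperturbed run has $|X_1|_1<\vartheta$. The initial steps involve only finitely many different formulas. By continuity, their properties persist for starting points in a neighbourhood $\mathcal U$ of $\hat x$, after reducing $\delta$ if necessary.

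Induction now gives $|X_k|_k\le\vartheta$ for all $k$. Thus (1.3) always holds, the matrices are positive definite, and $\|g_k\|\ge|\phi(t_k)|$ stays away from zero.

Finally, replace $f$ by $\Lambda f$. The first step becomes a unit step with $H_0=I$. All later steps are unchanged, because the methods are invariant under this scaling. □

Taking $\mathcal E_k=0$, every line search that accepts an admissible unit step fails on $\mathcal U$. This covers the weak and strong Wolfe conditions with $\beta_1\le1/25$ and $\beta_2\ge3/5$.

BFGS without the initial scaling also fails on an open set. To see this, start at the second iterate with its matrix, and transform that matrix into $I$ by a linear change of variables. BFGS is invariant under this change, and the same continuity argument applies.

## 4 Convergence Results

We return to arbitrary $n$.

**Assumption 4.1.** The function $f$ is continuously differentiable, $f_*=\inf f$ is finite, and $\nabla f$ is uniformly continuous on $\mathcal L=\{x:f(x)\le f(x_0)\}$.

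Fix $\epsilon>0$, $0<\beta_1<1/2$ and $0<\eta\le1/4$. Fix also a strictly decreasing sequence $\tau_k\le1/2$ with limit $\tau>0$. At iteration $k$, where $\|g_k\|>\epsilon$, put

$$e=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Te,\qquad\Gamma_k=\min_{j\le k}\|g_j\|,\qquad\xi=\frac{\epsilon}{3\|g_k\|}.$$

For a trial length $t>0$, let $g(t)=\nabla f(x_k+te)$ and $y(t)=g(t)-g_k$. If $e^Ty(t)>0$, define $\theta,P^\pm,z,\Omega$ as in Section 2, from $(s,y,g)=(te,y(t),g(t))$. Put $P=\max\{P^-,P^+\}$. The acceptance conditions are

$$f(x_k+te)\le f(x_k)-\beta_1p_k\max\{\min(t,\hat t),\ \xi t\},\tag{4.1}$$

$$e^Ty(t)>0,\qquad\|y(t)\|\ge\eta p_k,\tag{4.2}$$

$$P\ge\tau_{k+1}\min\{\Gamma_k,\|g(t)\|\}.\tag{4.3}$$

Initially $\hat t=\infty$, so that (4.1) is the Armijo condition. A rejected trial is called *short* if (4.1) holds and either

- (4.2) fails, or
- (4.2) holds, $z<0$ and $\Omega>0$.

Every other rejected trial is called *long*. The algorithm follows. Its bracketing pattern is that of the weak Wolfe search in [7].

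**Step 1.** Set $k=0$ and $d_0=-g_0$. Stop if $\|g_0\|\le\epsilon$.

**Step 2.** Set $l=0$ and $h=\hat t=\infty$, and choose any trial $t>0$.

**Step 3.** If (4.1) holds and $\|g(t)\|\le\epsilon$, return $x_k+te$. If (4.1)–(4.3) hold, go to Step 5.

**Step 4.** Set $l=t$ if $t$ is short, and $h=t$ otherwise. If $t$ is short, (4.2) holds and $\hat t=\infty$, set $\hat t=t$ and reset $h=\infty$. Take $2l$ as the next trial if $h=\infty$, and $(l+h)/2$ otherwise. Go to Step 3.

**Step 5.** Set $x_{k+1}=x_k+te$. Take $H_{k+1}=H^-$ if $P^-$ satisfies the bound in (4.3), and $H_{k+1}=H^+$ otherwise. Set $d_{k+1}=-H_{k+1}g_{k+1}$, increase $k$, and go to Step 2.

By construction,

$$p_k\ge\tau_k\Gamma_k.\tag{4.4}$$

**Lemma 4.2.** *Under Assumption 4.1, each line search ends after finitely many trials.*

*Proof.* Suppose that it does not, and write $p=p_k$. Every trial satisfying (4.1) then has $\|g(t)\|>\epsilon$. If it also satisfies (4.2), it violates (4.3). By (4.4) and Lemma 2.2(d), such a trial has

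$$P\le\frac{\tau_{k+1}}{\tau_k}\,p<p,\qquad P\le\tfrac12\|g(t)\|,\qquad |z|\ge\frac{\|g(t)\|}{\sqrt2}.\tag{4.5}$$

We first bound the slope $p(t)=-e^Tg(t)$ at short trials. If (4.2) fails, then $p(t)\ge3p/4$. Otherwise $z<0$ and $\Omega>0$, so (2.3) gives

$$p(t)>\frac{|z|\cos\theta}2=\frac{(p-p(t))\,|z|}{2\|y\|}.$$

Since $\|y\|+|z|=-y^Tg_k/\|y\|\le\|g_k\|$, it follows that $p(t)\ge p|z|/(2\|g_k\|)\ge\xi p$. Thus $p(t)\ge\xi p$ at all short trials.

The value $\hat t$ changes at most once, and (4.1) fails for large $t$ because $f$ is bounded below. Hence the brackets $[l,h]$ eventually shrink to a point $t^*$. All sufficiently small trials are short, so $t^*>0$ and eventually $l>0$. In particular, $\|g(t^*)\|\ge\epsilon$.

*Case 1: for infinitely many brackets, $h$ violates (4.1).* Since $l$ satisfies (4.1), the mean value theorem gives $p(t^*)\le\beta_1p$ if $\hat t=\infty$. If $\hat t<\infty$, then $l\ge\hat t$, and it gives $p(t^*)\le\beta_1\xi p$. In the first situation every short trial violates (4.2), so $p(t^*)\ge3p/4$. In the second, $p(t^*)\ge\xi p$. Both are contradictions.

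*Case 2: eventually $h$ satisfies (4.1).* Then $h$ satisfies (4.2) and (4.5), and has $z\ge0$ or $\Omega\le0$. In the limit, $\|y(t^*)\|\ge\eta p$ and $e^Ty(t^*)\ge0$.

If $e^Ty(t^*)=0$, then $\cos\theta\to0$ and $\Omega\to p$ along the right endpoints. This contradicts (4.5) and Lemma 2.2(b). Therefore $e^Ty(t^*)>0$, and (4.5) holds at $t^*$ by continuity.

At $t^*$ we thus have $z\ne0$, and also $\Omega\ne0$ by Lemma 2.2(c). So $z>0$ or $\Omega<0$ throughout a neighbourhood of $t^*$. A left endpoint in this neighbourhood can be short only because $\|y(l)\|<\eta p$. Hence, at $t^*$,

$$\|y\|=\eta p\le p/4,\qquad \|g(t^*)\|\ge p(t^*)\ge3p/4,\qquad |z|>2\|y\|.$$

If $z>0$, then

$$P\ge\Omega=p+\Big(\frac z{1+\sin\theta}-\|y\|\Big)\cos\theta\ge p,$$

which contradicts (4.5). If $\Omega<0$, note that $\cos\theta\le1/2$ by (4.5) and Lemma 2.2(a). Then (2.3) gives

$$P\ge\|g(t^*)\|\cos\theta\ge|z|\cos\theta>(1+\sin\theta)\,p(t^*)>p,$$

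which again contradicts (4.5). □

**Theorem 4.3.** *Under Assumption 4.1, the algorithm returns a point with $\|\nabla f\|\le\epsilon$ after finitely many evaluations. The values $f(x_k)$ decrease, and each $H_{k+1}$ is one of the positive definite matrices (2.1).*

*If $\nabla f$ is $L$-Lipschitz on $\mathcal L$, the number of completed iterations is at most*

$$\frac{L\,(f(x_0)-f_*)}{\beta_1\eta\tau^2\,\epsilon^2}.\tag{4.6}$$

*If also $\|\nabla f\|^2\ge2\mu(f-f_*)$ on $\mathcal L$ for some $\mu>0$, then every completed iteration satisfies*

$$f(x_{k+1})-f_*\le\big(1-2\beta_1\eta\tau^2\mu/L\big)\big(f(x_k)-f_*\big).\tag{4.7}$$

*Proof.* Let $t$ be the accepted length and put $t'=\min(t,\hat t)$. The point $x_k+t'e$ lies in $\mathcal L$, and $\|y(t')\|\ge\eta p_k\ge\eta\tau\epsilon$. By uniform continuity, $t'$ has a positive lower bound independent of $k$. Condition (4.1) gives

$$f(x_k)-f(x_{k+1})\ge\beta_1p_kt'.$$

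Only finitely many iterations are therefore possible, and each is finite by Lemma 4.2.

In the Lipschitz case $t'\ge\eta p_k/L$, so (4.4) yields

$$f(x_k)-f(x_{k+1})\ge\beta_1\eta\tau^2\,\Gamma_k^2/L.$$

Summing and using $\Gamma_k>\epsilon$ proves (4.6). Under the last hypothesis, monotonicity gives $\Gamma_k^2\ge2\mu(f(x_k)-f_*)$, which proves (4.7). □

For $n=2$ we have $H^+=H^-$. Theorem 4.3 then applies to the update of [6] itself, and to L-BFGS with $m=1$. On the Group I function of Theorem 3.4, changing the line search alone therefore restores convergence.

On uniformly convex problems the algorithm can coincide with that of [6]. If the Hessian eigenvalues lie in $[M_1,M_2]$ with $M_1>0$, then $\cos\theta\ge\sqrt{M_1/M_2}$. Provided $\eta\le1-\beta_2$ and $\tau_1\le\sqrt{M_1/M_2}$, Lemma 2.2(a) shows that a Wolfe step offered as the first trial is never rejected, and that $H^-$ is used.

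## 5 Conclusion

Positive definiteness, optimal scaling and the Wolfe conditions do not protect the memoryless SR1 method on nonconvex problems. The method can be attracted to a cycle of nonstationary points, and so can BFGS and L-BFGS with any memory. A line search that examines the next direction removes this defect for memoryless SR1 without changing the secant equation or the $O(n)$ storage.

The stability proved here concerns starting points and step errors, and does not cover arbitrary perturbations of $f$. The bound (4.6) counts iterations rather than trial points. For $n\ge3$ the convergence proof uses both optimal scalings, and we do not know whether $H^-$ alone suffices.

## References

[1] Z. Artstein and G. Weiss, State nullification by memoryless output feedback, *Math. Control Signals Systems* 17 (2005) 38–56.

[2] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002) 693–701.

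[3] Y.-H. Dai, A perfect example for the BFGS method, *Math. Program.* 138 (2013) 501–530.

[4] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[5] L. Grippo and S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method, *Math. Program.* 78 (1997) 375–391.

[6] W.J. Leong and M.A. Hassan, Positive-definite memoryless symmetric rank one method for large-scale unconstrained optimization, *Pac. J. Optim.* 7 (2011) 29–41.

[7] A.S. Lewis and M.L. Overton, Nonsmooth optimization via quasi-Newton methods, *Math. Program.* 141 (2013) 135–163.

[8] D.-H. Li and M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 11 (2001) 1054–1064.

[9] D.C. Liu and J. Nocedal, On the limited memory BFGS method for large scale optimization, *Math. Program.* 45 (1989) 503–528.

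[10] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.* 99 (2004) 49–61.

[11] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.* 147 (2014) 253–276.

[12] M.R. Osborne and L. Sun, A new approach to symmetric rank-one updating, *IMA J. Numer. Anal.* 19 (1999) 497–507.

[13] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[14] D.F. Shanno and K.H. Phua, Matrix conditioning and nonlinear optimization, *Math. Program.* 14 (1978) 149–160.

[15] H. Wolkowicz, Measures for symmetric rank-one updates, *Math. Oper. Res.* 19 (1994) 815–830.
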